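\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}
\title{Exact-Size Committee Elections with Local Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A committee must often have a prescribed size and obey logical rules on the
attributes of its members. We study elections with two families of rules, each
rule describing the bases of a small matroid, in which some candidates can only
be elected in pairs. Without the size requirement, matroid intersection solves
such an election in polynomial time. With it, we obtain exact matroid
intersection for direct sums of small matroids. This problem is in randomized
polynomial time when all the matroids are represented over one field and the
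profits are unary.

We bound its complexity in general from both sides. Let $N$ be the number of
elements. First, there is a matroid on ten elements such that, under the
Exponential Time Hypothesis (ETH), no $N^{o(\log N/\log\log N)}$-time algorithm
exists even if this matroid and rules ``exactly one of at most three'' are the
only summands. The matroid differs from a rational one in a single basis.
Second, for arbitrary summands with at most $s$ elements and integer profits of
absolute value at most $\sigma$, we give a randomized algorithm with running
time $2^{O(s\sigma N^{8/9}\log^4N)}$ that uses only independence oracles.
Finally, for even $\Delta$-matroid rules with every attribute in two rules, we
locate a threshold in the rule length. Length five allows randomized polynomial
time for unary profits, and length six does not, assuming randomized ETH.
\end{abstract}

\section{Introduction}

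Selecting a committee usually involves more than ranking the candidates.
Departments and regions have their own rules on who may represent them, some
nominees share a post, and the number of seats is fixed in advance.
Lang and Skowron~\cite{LS}, Bredereck et al.~\cite{BFILS}, and Celis et
al.~\cite{CHV} studied numerical requirements on candidate attributes.
Zhou, Wang, and Guo~\cite{ZWG} allowed propositional rules and called the
resulting problem Committee Election with Candidate Attribute Constraints
(CECAC). They showed that two occurrences per attribute already make it NP-hard,
and they asked how further structure of the constraints, such as their length,
affects the complexity.

Much is known about this question when the size is left free. If every Boolean
variable occurs in two constraints, the relevant structure is an exchange
axiom~\cite{Feder}. Matroid constraints arranged on two sides are handled by
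matroid intersection. Kazda, Kolmogorov, and Rol\'inek~\cite{KKR} decide
satisfiability for arbitrary even $\Delta$-matroid constraints. Neither
algorithm needs a linear representation.

Prescribing the size leads to relatives of {\sc Exact Matching}~\cite{PY}. The
polynomial-time algorithms here are randomized and algebraic: that of Mulmuley,
Vazirani, and Vazirani~\cite{MVV} for matchings, and that of Camerini, Galbiati,
and Maffioli~\cite{CGM} for matroids represented over a common field. The recent
work on deterministic algorithms by Du~\cite{Du} and Goel~\cite{Goel} also rests
on determinants and Pfaffians. For general matroids, polynomially many oracle
queries do not suffice for exact intersection, as shown by Doron-Arad, Kulik,
and Shachnai~\cite{DKS}, and by H\"orsch et al.~\cite{HIMOS} even for a parity
requirement. These lower bounds hide the solution in one large matroid, and the
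related result of~\cite{DSS} encodes a whole graph in one. They do not apply to
short rules, whose truth tables can simply be read.

In this paper, we ask whether the exchange axiom makes the exact size tractable
when all rules are short. Under ETH the answer is negative, and adding one basis
to one fixed rational matroid is enough to cause this. Consequently, under ETH,
a polynomial-time algorithm for bipartite {\sc Exact Matching} cannot extend to
vertex constraints given by arbitrary matroids of constant size. On the other
hand, for small profits, short matroid rules always admit a randomized
subexponential algorithm. Table~\ref{tab} lists the results.

\begin{table}
\centering
\begin{tabular}{l|l|l}
\hline
Constraints & Complexity & Source\\
\hline
matroids represented over one field & randomized polynomial & \cite{CGM}\\
matroids on at most $s$ elements & randomized $2^{O(s\sigma N^{8/9}\log^4N)}$
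 & Thm.~\ref{thm:alg}\\
one fixed matroid on ten elements & no $N^{o(\log N/\log\log N)}$ under ETH
 & Thm.~\ref{thm:eth}\\
 & W[1]-hard for $\kappa$ & Thm.~\ref{thm:w1}\\
\hline
even $\Delta$-matroids of length $\le5$ & randomized polynomial
 & \cite{DK,MVV}\\
even $\Delta$-matroids of length $\le6$ & no $N^{o(\log N/\log\log N)}$ under ETH
 & Thm.~\ref{thm:short}\\
\hline
\end{tabular}
\smallskip
\caption{Elections in which every attribute occurs in two constraints. The upper
part concerns two-sided instances. Profits are unary and at most $\sigma$ in
absolute value, and $\kappa$ is the number of elected pairs. The hard instances
need no profits, but also contain equivalences and rules ``exactly one of at
most three''.}
\label{tab}
\end{table}

Our proofs borrow several ideas. Changing a circuit-hyperplane into a basis is
the usual source of oracle lower bounds, and the role of parity in matroid
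intersection appears in~\cite{HIMOS}. The example in~\cite{KKR} of an even
$\Delta$-matroid without a matching gadget uses an exchange that cannot be split
in two. We need an exchange that cannot be split among any number of copies of a
constraint, and we turn it into computational hardness. The routing step comes
from Marx~\cite{Marx} and Curticapean et al.~\cite{CDNW}. The algorithm combines
Lagrangian relaxation~\cite{BBGS}, a zero-sum argument of the kind used in
proximity theorems~\cite{ERW}, directed ball growing~\cite{Seymour}, and a
many-coordinate variant of the isolation argument~\cite{MVV}.

\section{Preliminaries}

In CECAC, each candidate has a set of attributes and an integer profit. A
committee makes an attribute true if one of its members has it. Given
propositional constraints on the attributes and integers $k$ and $p$, we ask for
a committee of exactly $k$ candidates that satisfies all constraints and has
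total profit at least $p$.

The \emph{length} of a constraint is its number of distinct attributes. We
identify a constraint with the family of attribute sets that satisfy it. An
election is \emph{plain} if candidates and attributes correspond one-to-one and
every attribute occurs in exactly two constraints. Thus we count the constraints
containing an attribute, whereas the hardness theorems of~\cite{ZWG} count
literals.

A nonempty set family is an \emph{even $\Delta$-matroid} if for all members
$X,Y$ and all $e\in X\sd Y$ there is $f\in(X\sd Y)\setminus\{e\}$ such that
$X\sd\{e,f\}$ is a member. The bases of a matroid and the equivalence
$a\leftrightarrow a'$ are examples. Taking the symmetric difference of all
members with a fixed set preserves the property.

\subsection{Problem Definition}\label{sec:def}

A \emph{two-sided system} consists of a set $E$ of $N$ elements, some of them
\emph{red}, and two partitions of $E$ into \emph{blocks}. Each block has a
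family of allowed subsets. A \emph{solution} is a set $X\subseteq E$ whose
intersection with every block is allowed. Let $\rho(X)$ be the number of red
elements of $X$. A \emph{choice block} has at most three elements and allows
exactly the singletons.

Such a system describes a plain election. A non-red element is one attribute,
used in the constraints of its two blocks. A red element is a pair of attributes
$a,a'$, one for each of its blocks, with the further constraint
$a\leftrightarrow a'$. The committees satisfying all constraints correspond to
the solutions $X$, and they have size $|X|+\rho(X)$. The profit $S(e)$ of an
element is the total profit of its one or two candidates.

If the blocks of one side are matroids, then all solutions have the same
cardinality $r$, and size $k$ means $\rho(X)=\kappa$ for $\kappa=k-r$. Call a
matroid \emph{$s$-local} if it is a direct sum of matroids, its blocks, with at
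most $s$ elements each. When both sides consist of matroids, CECAC becomes the
following problem.

\begin{quote}
{\bf Local Exact Matroid Intersection (LEMI)}\\
{\bf Input}: Two $s$-local matroids $M_1,M_2$ on $E$, a set of red elements,
integer profits with $|S(e)|\le\sigma$, where $\sigma\ge1$, and integers
$\kappa,p$.\\
{\bf Question}: Is there a common basis $X$ with $\rho(X)=\kappa$ and
$S(X)\ge p$?
\end{quote}

Let $\cB$ be the family of common bases. For $Y\in\cB$ and $F\subseteq E$, put
\[
\cB(Y,F)=\{X\in\cB: X\cap F=Y\cap F\}.
\]
We say that $F$ is \emph{frozen}. By contraction and deletion, $\cB(Y,F)$ is
again the family of common bases of two $s$-local matroids, in which the frozen
elements are loops or coloops. We use two standard facts; see~\cite{Frank}
and~\cite[Chapters 39 and 41]{Schrijver}.

\begin{description}
\item[(F1)] Let $\cB\ne\emptyset$ and $c\in\mathbb Z^E$. There are
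$c_1,c_2\in\mathbb Z^E$ with $c=c_1+c_2$ such that the $c$-maximum common bases
are exactly the sets that are $c_i$-maximum bases of $M_i$ for both $i$. Such a
splitting and such a basis can be found in polynomial time.
\item[(F2)] The \emph{exchange digraph} $D_Y$ of $Y\in\cB$ has vertex set $E$.
For $y\in Y$ and $x\notin Y$, it has the arc $(y,x)$ if $Y-y+x$ is a basis of
$M_1$, and the arc $(x,y)$ if $Y-y+x$ is a basis of $M_2$. For every $X\in\cB$,
the set $X\sd Y$ is a disjoint union of directed cycles of $D_Y$. Given
$c\in\mathbb R^E$, let the \emph{gain} of $e$ be $c(e)$ if $e\notin Y$ and
$-c(e)$ otherwise. Then $Y$ is $c$-maximum if and only if no directed cycle has
positive total gain.
\end{description}

The maximum-weight bases of an $s$-local matroid form an $s$-local matroid. So
by (F1), the $c$-maximum common bases are also the common bases of two $s$-local
matroids, whose oracles can be simulated in polynomial time.

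\subsection{Complexity Assumptions}

ETH states that {\sc 3-Sat} on $n$ variables needs time $2^{\Omega(n)}$. It
implies the same bound for {\sc 3-Coloring} on $n$-vertex graphs of maximum
degree four~\cite[Theorem~3.1]{CDNW}. \emph{Randomized ETH} is the corresponding
hypothesis for bounded-error algorithms. All our reductions are deterministic,
so they apply to both versions. A W[1]-hard parameterized problem has no
polynomial-time algorithm unless FPT${}={}$W[1]; see~\cite{Cygan}.

\section{Classical Complexity}

We first give the algorithm for LEMI and then the lower bound.

\subsection{Subexponential-time solvable case}

\begin{theorem}\label{thm:alg}
There is a randomized algorithm that, given $s$ and independence oracles for two
$s$-local matroids, runs in time $2^{O(s\sigma N^{8/9}\log^4N)}$ and outputs
either a common basis with exactly $\kappa$ red elements or nothing. If such a
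basis exists, then with probability at least $3/4$ it outputs one of maximum
profit.
\end{theorem}

The running time is subexponential whenever $s\sigma\le N^{1/9-\delta}$ for a
fixed $\delta>0$. We may assume that $N$ exceeds a suitable constant. Put
$u=\lceil N^{1/9}\rceil$, so that $N\le u^9$ and $u\ge\log_2N$. Call a common
basis \emph{exact} if it has $\kappa$ red elements.

The proof has three steps. We show that, after few elements are frozen, an
optimal exact basis is nearly optimal for a linear objective with no exactness
requirement. We then show that a random objective has few nearly optimal bases.
Finally, we enumerate the frozen sets and list these bases. We begin with two
auxiliary lemmas.

\begin{lemma}\label{lem:freeze}
Let $c\in\mathbb Z^E$ and $Y\in\cB$, and suppose that $c(X)\le c(Y)+g$ for all
$X\in\cB$. Then $Y$ is $c$-maximum in $\cB(Y,F)$ for some $F$ with $|F|\le sg$.
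\end{lemma}
\begin{proof}
Take $c_1,c_2$ from (F1). The \emph{deficit} of a block $K$ of $M_i$ is the
maximum $c_i$-weight of a basis of $K$, minus $c_i(Y\cap K)$. The deficits are
nonnegative integers, and their sum over both matroids is
$\max_{X\in\cB}c(X)-c(Y)\le g$. Let $F$ be the union of the blocks of positive
deficit. For $X\in\cB(Y,F)$, every block $K$ of $M_i$ satisfies
$c_i(X\cap K)\le c_i(Y\cap K)$. Summing gives the claim. \qed
\end{proof}

\begin{lemma}\label{lem:balls}
From a digraph with at most $N$ vertices one can delete $O(u^8\log^2N)$ vertices
so that every strong component has diameter at most $2u$.
\end{lemma}
\begin{proof}
Suppose that a strong component $K$ of the current digraph has vertices $x,y$
with distance more than $2u$ from $x$ to $y$. Within $K$, the out-ball of $x$
and the in-ball of $y$ of radius $u$ are disjoint. By symmetry, assume that the
former has at most $|K|/2$ vertices. Let $B_j$ be the out-ball of radius $j$.
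Some $j<u$ satisfies $|B_{j+1}|\le N^{1/u}|B_j|$.

Delete the nonempty set $B_{j+1}\setminus B_j$, and charge
$N^{1/u}-1=O((\log N)/u)$ to each vertex of $B_j$. The new strong component of a
charged vertex lies in $B_j$, so its size has at least halved. Repeat as long as
possible. Each vertex is charged at most $\log_2N$ times, and hence
$O((N/u)\log^2N)$ vertices are deleted. \qed
\end{proof}

\begin{lemma}\label{lem:lagrange}
Let $w\in[-1,1]^E$, and let $Y$ maximize $w$ among the exact bases. There are
$\lambda\in[-1,1]$ and a set $F$ of size at most $h=O(su^8\log^2N)$ such that
the objective $c_\lambda=(1-|\lambda|)w+\lambda\rho$ satisfies
\[
c_\lambda(X)\le c_\lambda(Y)+3u^6\qquad\text{for all }X\in\cB(Y,F).
\]
\end{lemma}
\begin{proof}
Put $L=2u^4$. A \emph{move} is a set $T$ with $|T|\le L$ and $Y\sd T\in\cB$. It
is \emph{rising} if it increases $\rho$, \emph{falling} if it decreases $\rho$,
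and \emph{$\lambda$-improving} if it strictly increases $c_\lambda$. A family of
moves is \emph{blocked} if some set of at most $4sL^2$ elements meets all its
members.

We claim that, for each $\lambda$, the $\lambda$-improving rising moves or the
$\lambda$-improving falling moves are blocked. Suppose not. Choose $L$ moves of
each kind, one after another, so that each avoids all blocks of $M_1$ and $M_2$
that meet an earlier move. This is possible because these blocks cover at most
$2L\cdot L\cdot2s$ elements. No block meets two chosen moves. Hence any
subcollection can be applied to $Y$ simultaneously.

Now apply chosen moves one at a time. Take an unused rising move if the total
change of $\rho$ so far is at most zero, and an unused falling move otherwise.
The total change stays in $\{-L+1,\dots,L\}$. This set has $L$ nonpositive and
$L$ positive values, so some value is repeated before a move of the required
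kind is missing. The moves between the two visits form a nonempty collection
that leaves $\rho$ unchanged. Applying only these moves gives an exact basis $X$
with $c_\lambda(X)>c_\lambda(Y)$. Thus
$(1-|\lambda|)w(X)>(1-|\lambda|)w(Y)$, contrary to the choice of $Y$. This
proves the claim.

Let $U^+$ be the set of $\lambda$ for which the $\lambda$-improving rising moves
are not blocked, and define $U^-$ likewise for falling moves. Both sets are open
in $[-1,1]$, since there are finitely many moves and improvement is strict. They
are disjoint by the claim. Moreover, $-1\notin U^+$ and $1\notin U^-$. As
$[-1,1]$ is connected, some $\lambda$ lies in neither set. Fix it.

A move that preserves $\rho$ is never improving. Hence a set $F_1$ of at most
$8sL^2=32su^8$ elements meets all $\lambda$-improving moves. If
$T\subseteq E\setminus F_1$ and $|T|\le L$, then $Y$ is $c_\lambda$-maximum in
$\cB(Y,E\setminus T)$. The exchange digraph of this instance has exactly the
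arcs of $D_Y$ inside $T$. By (F2), no cycle of $D_Y-F_1$ with at most $L$
vertices has positive gain. The same follows for closed walks with at most $L$
arcs.

Apply Lemma~\ref{lem:balls} to $D_Y-F_1$, and let $F$ consist of $F_1$ and the
deleted vertices. For $X\in\cB(Y,F)$, decompose $X\sd Y$ into cycles by (F2).
Each lies in a strong component of $D_Y-F$. Cycles with at most $L$ vertices
have no positive gain. Cut each longer cycle $C$ into at most $3|C|/L$ paths
with at most $L/2$ vertices each. Such a path can be closed by at most
$2u\le L/2$ further arcs. Every vertex has gain between $-1$ and $1$, so the
path has gain at most $2u$. Therefore
$c_\lambda(X)-c_\lambda(Y)\le(3N/L)\cdot2u\le3u^6$. \qed
\end{proof}

Recall that a family \emph{shatters} a set $T$ if every subset of $T$ is the
intersection of $T$ with a member.

\begin{lemma}\label{lem:random}
Fix a nonempty family $\cF\subseteq2^E$, a function
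$\varphi:\cF\to\mathbb R$, and positive integers $g,t$. Choose the weights
$w(e)$ independently and uniformly from $\{1/N,2/N,\dots,1\}$. Let $\cN$ consist
of the members of $\cF$ whose value under $w+\varphi$ is within $g$ of the
maximum. Then $\cN$ shatters some $t$-element set with probability at most
$(74gN/t^2)^t$.
\end{lemma}
\begin{proof}
We may assume $t\le N$. Fix a $t$-element set $T$ shattered by $\cF$, and fix
the weights outside $T$. For $A\subseteq T$, let
\[
\psi(A)=\max\{w(X\setminus T)+\varphi(X):X\in\cF,\ X\cap T=A\}.
\]
If $\cN$ shatters $T$, then $|w(A)+\psi(A)-\psi(\emptyset)|\le g$ for all $A$.
Two weight vectors on $T$ with this property differ by at most $2g$ on every
subset, so their $\ell_1$-distance is at most $4g$. The number of such vectors
is therefore at most
\[
2^t\binom{4gN+t}{t}\le(10\mathrm{e}gN/t)^t,
\]
out of $N^t$ equally likely vectors. There are at most $(\mathrm eN/t)^t$
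choices of $T$, and $10\mathrm e^2<74$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:alg}]
We first show how to find some exact basis, ignoring the profits. Choose $w$ as
in Lemma~\ref{lem:random}. Consider all triples $(F,F',j)$ with
$F'\subseteq F\subseteq E$, $|F|\le h+8su^8$, and $j$ an integer with
$|j|\le uN$. Let $q$ be their number, and put
\[
t=25u^8+\lceil\log_2q\rceil=O(su^8\log^3N).
\]
For each triple with $\cF=\{X\in\cB:X\cap F=F'\}$ nonempty, do the following.
\begin{enumerate}
\item Compute members of $\cF$ with minimum and with maximum $\rho$.
\item List the $N^t$ best members of $\cF$ under $w+(j/N)\rho$, or all members
if there are fewer.
\end{enumerate}
Output any exact basis encountered. Step~2 takes polynomial time per listed
basis by Lawler's method~\cite{Lawler}, which only needs optimization with some
elements frozen. The total time is $2^{O(su^8\log^4N)}$.

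For the correctness, apply Lemma~\ref{lem:random} to each triple, with
$\varphi=(j/N)\rho$ and $g=4u^7$. Since $74gN/t^2\le296/625<1/2$, the
probability that any of the families $\cN$ shatters a $t$-element set is at most
$q2^{-t}\le1/4$. Assume that none does. By the Sauer--Shelah
lemma~\cite{Sauer}, each $\cN$ has at most $\sum_{i<t}\binom Ni\le N^t$ members,
so Step~2 lists all of them.

Let $Y$ be a $w$-maximum exact basis. Take $\lambda$ and $F$ from
Lemma~\ref{lem:lagrange}, and put $\mu=1-|\lambda|$. There are two cases.
\begin{itemize}
\item Suppose that $\mu\ge1/u$. In $\cB(Y,F)$, the basis $Y$ is within $3u^7$ of
the maximum of $w+(\lambda/\mu)\rho$, and $|\lambda/\mu|\le u$. Rounding
$\lambda/\mu$ to the nearest multiple $j/N$ of $1/N$ changes the difference
between any two values by at most one. Thus $Y$ belongs to the family $\cN$ of
the triple $(F,Y\cap F,j)$, and Step~2 lists it.
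\item Suppose that $\mu<1/u$. Then $|\lambda|\ge1/2$, and every
$X\in\cB(Y,F)$ satisfies
$\lambda(\rho(X)-\rho(Y))\le3u^6+\mu N\le4u^8$. So $Y$ is within $8u^8$ of the
maximum of the integer objective $\operatorname{sign}(\lambda)\rho$. By
Lemma~\ref{lem:freeze}, it attains the maximum once at most $8su^8$ further
elements are frozen. For that frozen set, Step~1 finds an exact basis.
\end{itemize}

Next we include the profits. Let $Y$ be an exact basis of maximum profit. Apply
Lemma~\ref{lem:lagrange} with $w=S/\sigma$, and write
$c_\lambda=\alpha S+\lambda\rho$. Then
$\beta=\max\{\alpha,|\lambda|\}\ge1/(2\sigma)$. One of $\alpha/\beta$ and
$\lambda/\beta$ equals $\pm1$. Dirichlet's approximation theorem, applied to the
other, gives an integer $1\le\tau\le u$ and integers $a,b\in[-u,u]$, not both
zero, with
\[
|\tau\alpha/\beta-a|\le1/u,\qquad|\tau\lambda/\beta-b|\le1/u.
\]
For the integer objective $c=aS+b\rho$ and every $X\in\cB(Y,F)$, we get
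\[
c(X)-c(Y)\le\frac{\tau}{\beta}\cdot3u^6+\frac{\sigma N+N}{u}\le8\sigma u^8.
\]
By Lemma~\ref{lem:freeze}, there is a set $F^*$ of size at most
$h+8s\sigma u^8$ such that $Y$ belongs to the family $\cB^*$ of $c$-maximum
members of $\cB(Y,F^*)$. This family consists of the common bases of two
$s$-local matroids.

If $a\ne0$, all exact members of $\cB^*$ have profit $S(Y)$, and the first
algorithm finds one with probability at least $3/4$. If $a=0$, all members of
$\cB^*$ are exact, and weighted matroid intersection finds a most profitable
one. We try all choices of $F^*$, $Y\cap F^*$, $a$, and $b$, and return the best
exact basis found. The running time is $2^{O(s\sigma u^8\log^4N)}$. \qed
\end{proof}

\subsection{Hard case}

\begin{theorem}\label{thm:eth}
There is a matroid $M$ of rank five on ten elements with the following
properties.
\begin{enumerate}
\item Under ETH, LEMI has no $N^{o(\log N/\log\log N)}$-time algorithm, even if
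all profits are zero, every block of $M_1$ is a copy of $M$ or a choice block,
and every block of $M_2$ is a choice block. Under randomized ETH, the same holds
for bounded-error algorithms.
\item Removing one basis from $M$ leaves a matroid $M_0$ representable over
$\mathbb Q$.
\end{enumerate}
\end{theorem}

With $M_0$ in place of $M$, all these instances are solvable in randomized
polynomial time by~\cite{CGM}.

We first isolate the property of $M$ that the reduction uses. Let
$V=\{1,2\}\cup Z$ be a disjoint union. A \emph{gadget} is a family $\cG$ of
pairs $(I,J)$ of subsets of $V$. It defines a block with elements $x_v,y_v$ for
$v\in V$, whose allowed sets are
\[
\{x_v:v\notin I\}\cup\{y_v:v\in J\},\qquad(I,J)\in\cG.
\]

\begin{definition}\label{def:ind}
A gadget $\cG$ is \emph{indivisible} if it contains $(\emptyset,\emptyset)$ and
$(V,V)$ and has the following property. Let
$(I_1,J_1),\dots,(I_n,J_n)\in\cG$ satisfy $I_i\cap Z=J_i\cap Z$ for all $i$. If
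every element of $V$ lies in exactly one $I_i$ and in exactly one $J_i$, then
one of the pairs is $(V,V)$.
\end{definition}

\begin{lemma}\label{lem:matroid}
There is an indivisible gadget whose allowed sets are the bases of a matroid $M$
of rank five on ten elements, obtained by adding one basis to a rational matroid
$M_0$.
\end{lemma}
\begin{proof}
Let $V=\{1,\dots,5\}$ and $Z=\{3,4,5\}$. Consider the skew-symmetric matrix of
the two directed triangles $1\to3\to5\to1$ and $2\to4\to5\to2$:
\[
A=\begin{pmatrix}
0&0&1&0&-1\\
0&0&0&1&-1\\
-1&0&0&0&1\\
0&-1&0&0&1\\
1&1&-1&-1&0
\end{pmatrix}.
\]
In $M_0$, let $x_v$ be the $v$th unit vector and $y_v$ the $v$th column of $A$.
The bases of $M_0$ correspond to the pairs $(I,J)$ for which $A[I,J]$ is square
and nonsingular, including $(\emptyset,\emptyset)$.

All row and column sums of $A$ are zero, and its leading $4\times4$ submatrix is
nonsingular. So its left and right kernels are both spanned by the all-ones
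vector. It follows that $\{y_1,\dots,y_5\}$ is a circuit of rank four whose span
contains no $x_v$. In other words, it is a circuit-hyperplane. Adding a
circuit-hyperplane to the bases of a matroid gives the bases of a
matroid~\cite[Section~1.5]{Oxley}. Call the result $M$. Its gadget has the
additional pair $(V,V)$.

Consider pairs as in Definition~\ref{def:ind}, and suppose that none is $(V,V)$.
Then all matrices $A[I_i,J_i]$ are nonsingular. If $5\notin I_i$, then
$5\notin J_i$, and $A[I_i,J_i]$ is block diagonal with respect to $\{1,3\}$ and
$\{2,4\}$. Both diagonal blocks must be square. Since $I_i$ and $J_i$ agree on
$3$ and $4$, they also agree on $1$ and $2$, so $I_i=J_i$. Exactly one pair
contains $5$. Taking complements shows that its two sets are equal as well.

Each $A[I_i,J_i]$ is now nonsingular and skew-symmetric, so each $|I_i|$ is
even. But these numbers sum to five, a contradiction. \qed
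\end{proof}

We reduce from the following problem. In {\sc Edge Labeling}, we are given a
graph $H$ with $t$ vertices and maximum degree at most four. Every vertex has a
list of permitted labelings of its incident edges, and the lists have $\Lambda$
entries in total. We ask for a labeling of all edges that is permitted at every
vertex.

\begin{lemma}\label{lem:red}
Fix an indivisible gadget $\cG$. From an {\sc Edge Labeling} instance one can
construct, in time polynomial in its size and in $2^t$, a two-sided system with
$\Lambda2^{O(t)}$ elements and a number $\kappa=2^{O(t)}$ such that:
\begin{enumerate}
\item the first side consists of copies of $\cG$ and choice blocks, and the
second side consists of choice blocks;
\item the instance has a permitted labeling if and only if the system has a
solution with exactly $\kappa$ red elements.
\end{enumerate}
\end{lemma}
\begin{proof}
Make $H$ four-regular by adding edges with a single possible label, allowing
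loops and parallel edges. Orient it along Euler tours. At each vertex, number
the two entering edges $1,2$ and the two leaving edges $1,2$.

A \emph{color} is a pair $(z,v)$ with $z$ a vertex of $H$ and $v\in V$. There
are $d=t|V|$ colors, which we number $0,\dots,d-1$. Put
\[
K=d2^d,\qquad\omega_i=K+2^i,\qquad\kappa=\sum_{i=0}^{d-1}\omega_i=dK+2^d-1.
\]
For nonnegative integers $n_i$, we have
\begin{equation}\label{eq:colors}
\sum_in_i\omega_i=\kappa\quad\Longrightarrow\quad n_0=\dots=n_{d-1}=1.
\end{equation}
Indeed, more than $d$ terms sum to at least $(d+1)K>\kappa$, and fewer than $d$
terms sum to less than $dK$. So $2^d-1$ is a sum of exactly $d$ powers of two.
These powers are distinct. Otherwise, repeatedly merging equal powers would give
a binary expansion of $2^d-1$ with fewer than $d$ ones.

For each vertex $z$ and each entry of its list, create a \emph{copy}. For every
$v\in V$, the copy has a vertex called its \emph{inlet} $v$, and an arc without
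tail called its \emph{outlet} $v$. This outlet has color $(z,v)$. An outlet of
color $i$ is the first arc of a private directed path of $\omega_i$ red arcs. No
other element will be red. We connect the paths as follows.
\begin{itemize}
\item For $v\in Z$, the path of outlet $v$ ends at inlet $v$ of the same copy.
\item Let $e$ be leaving edge $v$ of $z$ and entering edge $v'$ of $z'$. For
each label $\ell$ of $e$, create a directed path, the \emph{bus} $(e,\ell)$. It
begins with one vertex for each copy of $z$ that labels $e$ with $\ell$, and the
path of that copy's outlet $v$ ends there. It continues with one vertex for each
copy of $z'$ that labels $e$ with $\ell$, and an arc leads from there to that
copy's inlet $v'$.
\end{itemize}
The resulting digraph is acyclic and has in- and out-degrees at most two.

The elements of the system are its arcs, including the outlets, together with an
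\emph{idle} element for each vertex. On the second side, each vertex gives a
choice block consisting of its idle element and its entering arcs. On the first
side, each vertex other than an inlet gives a choice block consisting of its
idle element and its leaving arcs. Each copy gives a block $\cG$ on the first
side, where $x_v$ is the idle element of inlet $v$ and $y_v$ is outlet $v$.
Every element lies in one block on each side, and the size is as claimed.

The choice blocks say that the selected arcs form vertex-disjoint paths from
outlets to inlets, and that the selected idle elements are those of the
untouched vertices. The remaining blocks say that $(I,J)\in\cG$ for every copy,
where $I$ is its set of reached inlets and $J$ its set of used outlets.

``$\Longrightarrow$'': Given a permitted labeling, take the corresponding copy
of each vertex of $H$. Use all outlets of these copies, and route the paths to
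all inlets of these copies. This is possible because both ends of an edge give
it the same label. Different edges use different buses, so the paths are
disjoint. Each copy has the pair $(V,V)$ or $(\emptyset,\emptyset)$. One outlet
of each color is used, so there are $\kappa$ red elements.

``$\Longleftarrow$'': Consider a solution with $\kappa$ red elements. A private
path is selected entirely or not at all. By~\eqref{eq:colors}, exactly one
outlet of each color is used. The inlets numbered $v$ of the copies of $z$ can
be reached from only one color, and all paths of that color end at such inlets.
So exactly one of them is reached. For $v\in Z$, it belongs to the copy whose
outlet $v$ is used.

The pairs of the copies of $z$ thus satisfy the conditions of
Definition~\ref{def:ind}. Hence one copy has the pair $(V,V)$, and all others
have $(\emptyset,\emptyset)$. For each edge $e$ of $H$, a path joins the
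distinguished copies of its two ends along a single bus $(e,\ell)$. Both copies
therefore label $e$ with $\ell$. Together, the distinguished copies form a
permitted labeling. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:eth}]
Take $M$ from Lemma~\ref{lem:matroid}. It remains to supply hard instances of
{\sc Edge Labeling}. We follow~\cite{Marx,CDNW}, with $t$ growing with the
input. For $b$ a power of two, the Bene\v{s} network~\cite{Benes} has $b$
inputs, $b$ outputs, $O(b\log b)$ vertices, and maximum degree four. Every
matching of inputs to outputs can be realized by vertex-disjoint paths, which
can be found in polynomial time.

Let $G$ be an $n$-vertex graph of maximum degree four. Distribute its vertices
evenly among the inputs and its edges evenly among the outputs. The vertex--edge
incidences of $G$ form a bipartite multigraph between inputs and outputs, of
maximum degree at most $q=4\lceil n/b\rceil$. By K\H{o}nig's theorem, it splits
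into $q$ matchings. Route each matching. Every incidence now has a path, and
each network edge lies on at most $q$ paths.

Let $H$ be the network. A label of an edge assigns a value in $\{1,2,3\}$ to
each path using that edge. A vertex requires every path passing through it to
keep its value. An input also requires equal values on the paths of the same
vertex of $G$. An output requires different values on the two paths of the same
edge of $G$. A permitted labeling exists if and only if $G$ is 3-colorable. We
have $t=O(b\log b)$ and $\Lambda\le t\,3^{4q}$.

Choose $b=\Theta(\sqrt{n/\log n})$. Both $t$ and $q$ are then
$O(\sqrt{n\log n})$. Lemma~\ref{lem:red} produces an instance whose size $N$ and
construction time are $2^{O(\sqrt{n\log n})}$. An
$N^{o(\log N/\log\log N)}$-time algorithm would therefore decide
{\sc 3-Coloring} in time $2^{o(n)}$. \qed
\end{proof}

\section{Parameterized Complexity}

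We next take as parameter the number $\kappa$ of elected pairs, which is the
excess of the committee size over the rank. Trying all sets of $\kappa$ red
elements solves LEMI in time $N^{\kappa}$ times a polynomial. The following
theorem shows that the exponent must depend on $\kappa$ unless FPT${}={}$W[1].
In particular, it excludes polynomial time under an assumption that ETH implies.

\begin{theorem}\label{thm:w1}
LEMI is W[1]-hard with respect to $\kappa$, even on the instances described in
Theorem~\ref{thm:eth}.
\end{theorem}
\begin{proof}
We reduce from {\sc Clique}, which is W[1]-hard with respect to the clique size
$q$~\cite{Cygan}. Given a simple graph $G$ and $q\ge2$, let $H$ be the
$q\times q$ grid, with the vertices of $G$ as labels. Grid vertex $(i,j)$
requires a common label $x$ on its horizontal edges and a common label $y$ on
its vertical edges. If $i=j$, it requires $x=y$. Otherwise it requires $x$ and
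$y$ to be adjacent in $G$.

In a permitted labeling, row $i$ and column $i$ carry the same vertex, and these
$q$ vertices are pairwise adjacent. Conversely, every $q$-clique gives a
permitted labeling. Lemmas~\ref{lem:matroid} and~\ref{lem:red} yield an
equivalent LEMI instance with $\kappa=2^{O(q^2)}$, in time $2^{O(q^2)}$ times a
polynomial in the size of $G$. \qed
\end{proof}

\section{Elections with Short Attribute Constraints}

We now return to the question of~\cite{ZWG} on the length of constraints.
Consider plain elections whose constraints are even $\Delta$-matroids of bounded
length. If size and profit are ignored, they are solvable in polynomial
time~\cite{KKR}. With a prescribed size, the complexity changes between lengths
five and six. The first part of the next theorem follows from known results.

\begin{theorem}\label{thm:short}
For plain elections with $m$ candidates and even $\Delta$-matroid constraints,
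the following statements hold.
\begin{enumerate}
\item If all constraints have length at most five and the profits are unary,
CECAC is solvable in randomized polynomial time.
\item If length six is allowed, then under ETH there is no
$m^{o(\log m/\log\log m)}$-time algorithm, even if all profits are zero. Under
randomized ETH, the same holds for bounded-error algorithms.
\end{enumerate}
\end{theorem}
\begin{proof}
Dvo\v{r}\'ak and Kupec~\cite{DK} showed that every even $\Delta$-matroid on at
most five elements is matching realizable. This means that there is a graph with
a terminal for each element such that deleting the terminals of a set $X$ leaves
a graph with a perfect matching exactly when $X$ is a member.

Take such a graph for every constraint. Join the two terminals of each attribute
by an edge of weight $(m+1)S+1$, where $S$ is the profit of its candidate, and
give all other edges weight zero. A committee of size $k$ and profit $p'$ that
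satisfies all constraints exists if and only if some perfect matching has weight
$(m+1)p'+k$. The algorithm of~\cite{MVV} tests this for each of the polynomially
many relevant values $p'\ge p$. This proves the first part.

For the second part, it suffices to give an indivisible gadget with
$V=\{1,2,3\}$ and $Z=\{3\}$ whose allowed sets form an even $\Delta$-matroid.
Indeed, Lemma~\ref{lem:red} and the proof of Theorem~\ref{thm:eth} then apply
unchanged. The second side consists of choice blocks, so Section~\ref{sec:def}
turns the system into a plain election with $m\le2N$ in which the size
prescribes $\kappa$.

Write a pair $(I,J)$ as the set $I\cup\{v':v\in J\}$. This differs from the
allowed set only by renaming and by a fixed symmetric difference. Call $3,3'$
\emph{inner} and the elements of $P=\{1,2,1',2'\}$ \emph{outer}. Put
\begin{align*}
\cG_0&=\{\emptyset,\{1,2\},\{1',2'\},P\},\\
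\cG_1&=\{\{1,1'\},\{1,2'\},\{2,1'\},\{2,2'\},P\}.
\end{align*}
The gadget $\cG$ consists of three kinds of sets:
\begin{itemize}
\item the members of $\cG_0$;
\item the members of $\cG_1$, with both inner elements added;
\item all sets of even size with exactly one inner element, called \emph{mixed}.
\end{itemize}

We first check indivisibility. The gadget contains the empty and the full set.
The pairs in Definition~\ref{def:ind} are not mixed. One of them contains both
inner elements, so its outer part lies in $\cG_1$. All others lie in $\cG_0$,
which is closed under unions and under complements in $P$. Hence that outer part
lies in $\cG_0\cap\cG_1=\{P\}$, as required.

It remains to check the exchange axiom. The family $\cG_0$ is a product of two
equivalences. Taking symmetric differences with $\{1',2'\}$ turns $\cG_1$ into
the rank-two matroid whose only dependent pair is $\{1',2'\}$. So both are even
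$\Delta$-matroids. Moreover, every odd subset of $P$ is at distance one from a
member of $\cG_0$ and from a member of $\cG_1$. Let $X,Y\in\cG$ and
$e\in X\sd Y$.

Suppose that $X$ is not mixed. If $X\sd Y$ has both inner and outer elements,
choose $f$ of the other kind than $e$, which makes $X\sd\{e,f\}$ mixed. If it
has only inner elements, then $X\sd Y=\{3,3'\}$, and we reach $Y$. If it has
only outer elements, use the exchange axiom of $\cG_0$ or $\cG_1$.

Suppose that $X$ is mixed. If $X\sd Y$ has another element $f$ of the same kind
as $e$, then $X\sd\{e,f\}$ is mixed. So assume it has none. If $e$ is outer,
then $|X\sd Y|=2$ by parity, and we reach $Y$. If $e$ is inner, then
$X\sd\{e\}$ and $Y$ have the same inner part. Their outer parts are an odd set
$A$ and a member $B$ of the corresponding family $\cG_i$. Choose $j\in P$ with
$A\sd\{j\}\in\cG_i$. If $j\in A\sd B$, take $f=j$. Otherwise, apply the exchange
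axiom of $\cG_i$ to $A\sd\{j\}$, $B$, and $j$. It gives $f\in A\sd B$ with
$A\sd\{f\}\in\cG_i$. In both cases $X\sd\{e,f\}\in\cG$. \qed
\end{proof}

\section{Conclusion}

We have shown that, under ETH, short rules satisfying the matroid exchange axiom
do not allow a committee of prescribed size to be found in polynomial time. One
matroid on ten elements, together with choice blocks, already prevents it. For
two-sided matroid rules of bounded length and bounded profits, randomized
subexponential time is nevertheless possible without any representation.

The two bounds do not meet. We have proved neither NP-hardness nor a
quasi-polynomial upper bound for LEMI with constant $s$ and $\sigma$, and
deciding between these is the main remaining question. It is also open whether
Theorem~\ref{thm:alg} extends to large profits or to even $\Delta$-matroids.
Finally, we do not know whether hardness already arises when each of the two
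matroids is linear, but over fields of different characteristics.

\end{document}
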